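# The essential spectrum and the limits of viscosity methods for proximal split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive method of Yao, Yao, Abdou and Cho converges strongly to the solution $z$ of a variational inequality for $B-\psi$ over the solution set $\Gamma$ of a proximal split feasibility problem. It requires the Lipschitz constant $\kappa$ of $\psi$ to be smaller than the positivity coefficient $\zeta$ of $B$. We determine how far this condition can be relaxed by any algorithm, deterministic or randomized, that uses function values and proximal mappings. Let the space be separable and infinite-dimensional, let $B$ be positive, and let $\zeta_e$ be the bottom of the essential spectrum of its symmetric part. If $z$ is unique and $\Gamma$ lies in the ball of known radius $R$ about the origin, the best worst-case bound on $\limsup\|x_n-z\|$ is exactly $0$, $R/2$ or $R$, according as $\kappa<\zeta_e$, $\kappa=\zeta_e$ or $\kappa>\zeta_e$. If $R$ is unknown and $\kappa\ge\zeta_e$, even weak convergence cannot be guaranteed. Without uniqueness, strong convergence can be guaranteed only if $\kappa<\zeta$.

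**MSC:** 47J20; 47J25; 65K10; 90C25; 90C60

**Keywords:** proximal split feasibility problem; viscosity method; strong convergence; lower bound; essential spectrum

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under a linear operator lies in another. It is a standard model in image reconstruction [2]. Moudafi and Thakur [3] studied the version in which the two sets are sets of minimizers.

Let $H_1,H_2$ be real Hilbert spaces. Unless stated otherwise, $H_1$ is separable and infinite-dimensional. Let $f$ on $H_1$ and $g$ on $H_2$ be proper, lower semicontinuous and convex, and let $A:H_1\to H_2$ be bounded and linear. The proximal split feasibility problem is to find a point of
$$\Gamma=\{x\in\operatorname{argmin}f:\ Ax\in\operatorname{argmin}g\}.\tag{1.1}$$
We call $(f,g,A)$ an *instance* if $\Gamma\neq\emptyset$.

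Viscosity methods [4, 5] select a particular point of $\Gamma$. Let $B$ be a bounded linear operator on $H_1$, not necessarily self-adjoint, with
$$\zeta:=\inf_{\|x\|=1}\langle Bx,x\rangle\ge0.$$
Let $\psi:H_1\to H_1$ be $\kappa$-Lipschitz, where $\kappa\ge0$, and put $M=B-\psi$. The point to be selected solves
$$z\in\Gamma,\qquad\langle Mz,x-z\rangle\ge0\quad\text{for all }x\in\Gamma.\tag{1.2}$$
Equivalently, $z=\operatorname{proj}_\Gamma(\psi+I-B)(z)$.

Yao, Yao, Abdou and Cho [6] proposed the following method for (1.2).

**Self-adaptive viscosity algorithm** ([6]). Fix $\lambda>0$ and write
$$Ux=(I-\operatorname{prox}_{\lambda f})x,\qquad Vx=(I-\operatorname{prox}_{\lambda g})Ax,$$
$$l(x)=\tfrac12\|Ux\|^2,\qquad h(x)=\tfrac12\|Vx\|^2,\qquad\theta^2(x)=\|Ux\|^2+\|A^*Vx\|^2.$$
Given $x_0$ and $\alpha_n\in[0,1]$, compute
$$x_{n+1}=\alpha_n\psi(x_n)+(I-\alpha_nB)\operatorname{prox}_{\lambda f}(x_n-\mu_nA^*Vx_n),\qquad\mu_n=\rho_n\frac{h(x_n)+l(x_n)}{\theta^2(x_n)}.\tag{1.3}$$

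In [6] the process stops when $\theta(x_n)=0$. Since a point of $\Gamma$ need not solve (1.2), we take $\mu_n=1$ at such a step and continue.

**Theorem 1.1** ([6]). *Let $\psi$ be a $\kappa$-contraction with $\kappa<\zeta$. Assume that*

- (C1) $\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$;
- (C3) *for some $\epsilon\in(0,2]$, we have $\epsilon\le\rho_n\le\frac{4h(x_n)}{h(x_n)+l(x_n)}-\epsilon$ whenever $\theta(x_n)\ne0$.*

*Then (1.3) converges strongly to the solution of (1.2).*

The condition $\kappa<\zeta$ makes $M$ strongly monotone. It excludes, for example, minimizing $\langle Bx,x\rangle$ over $\Gamma$ for a compact, injective, self-adjoint $B\ge0$. Yet that problem has exactly one solution whenever $\Gamma$ is bounded.

The positive results known to us without strong monotonicity are of two kinds. In finite dimensions, for convex objectives and under boundedness assumptions, the distance from the iterates to the solution set tends to zero [7–9]. In Hilbert space, convergence is obtained under further conditions, such as ones tying the parameters to the geometry of the inner problem [10, 11].

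The negative results known to us concern speed or particular methods. There is in general no computable rate of convergence [12]. Zero-respecting first-order methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps [13]. Sharp parameter conditions are known for certain viscosity iterations [14]. None of this excludes a method that converges, however slowly, on every instance. This leaves the following question.

*How far can the condition $\kappa<\zeta$ be relaxed if (1.3) may be replaced by any algorithm at all?*

The answer involves
$$\zeta_e=\min\sigma_{\rm ess}\big(\tfrac12(B+B^*)\big)\ge\zeta.$$
Taking the worst case over all $\kappa$-Lipschitz $\psi$ and all admissible instances, we prove the following.

1. If $z$ is unique and $\Gamma$ lies in the ball of known radius $R$ about $0$, the optimal asymptotic error is $0$, $R/2$ or $R$, according as $\kappa$ is below, at or above $\zeta_e$ (Theorem 3.2).
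2. If $z$ is unique and $\Gamma$ is bounded with no known bound, strong convergence is possible for $\kappa<\zeta_e$. Otherwise even weak convergence is impossible (Theorem 3.3).
3. Without uniqueness, strong convergence is impossible for $\kappa\ge\zeta$ (Theorem 3.4).
4. If $B$ is self-adjoint and $z$ is unique, (1.3) itself still converges for $\kappa=\zeta<\zeta_e$ (Theorem 3.5).

The lower bounds already hold for the classical split feasibility problem with a known isometry $A$.

Three ideas are borrowed. Forcing an algorithm to change its answer infinitely often is familiar from identification in the limit [15] and the solvability complexity index [16]. Hiding information in a maximum of convex functions goes back to Nemirovsky and Yudin [17]. Our treatment of compact perturbations of monotone operators follows Brezis [18].

## 2 Preliminaries

Write $D_R=\{x\in H_1:\|x\|\le R\}$, $t_+=\max\{t,0\}$ and $\sigma_G(y)=\sup_{x\in G}\langle x,y\rangle$. We denote by $\mathrm{VI}(T,P)$ the problem (1.2) with $T,P$ in place of $M,\Gamma$. Standard facts about proximal mappings and Moreau envelopes $f_\lambda$ can be found in [19]. In particular, $x\in\Gamma$ if and only if $Ux=0$ and $Vx=0$, and firm nonexpansiveness gives
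$$\langle Ux,x-p\rangle\ge\|Ux\|^2,\qquad\langle A^*Vx,x-p\rangle\ge\|Vx\|^2\qquad(p\in\Gamma).\tag{2.1}$$

**Lemma 2.1.**

(a) *There is a compact linear operator $K$ with $\langle(B+K)x,x\rangle\ge\zeta_e\|x\|^2$ for all $x$.*

(b) *Every closed subspace of finite codimension contains unit vectors $e$ with $\langle Be,e\rangle$ arbitrarily close to $\zeta_e$.*

(c) *If $\zeta<\zeta_e$, the infimum defining $\zeta$ is attained.*

*Proof.* Let $S=\frac12(B+B^*)$. Below $\zeta_e$, its spectrum consists of eigenvalues of finite multiplicity that can accumulate only at $\zeta_e$. This gives (c), and (a) with $K=(\zeta_eI-S)_+$. The spectral subspace of every neighborhood of $\zeta_e$ is infinite-dimensional, which gives (b). $\square$

**Lemma 2.2** ([20]). *Let $P$ be nonempty, closed and convex. If $T$ is Lipschitz and strongly monotone, $\mathrm{VI}(T,P)$ has exactly one solution. If $T$ is continuous and $P$ is compact and finite-dimensional, it has at least one.*

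**Definition 2.3.** An *algorithm* knows $B$, $\psi$ and $A$ completely. At step $n$ it chooses a query $(x,y,\lambda)\in H_1\times H_2\times(0,\infty)$, receives the exact values
$$f(x),\qquad\operatorname{prox}_{\lambda f}x,\qquad g(y),\qquad\operatorname{prox}_{\lambda g}y,$$
and outputs $x_n\in H_1$. Queries and outputs may depend arbitrarily on the answers received so far and on a random seed. We require only that they be random variables on each instance.

An algorithm *achieves* a property of $\{x_n\}$ on a class of instances if, on each instance of the class, the property holds with probability at least $3/4$.

No continuity or span condition is imposed. A method making finitely many queries per iteration fits the definition after its outputs are repeated.

Every impossibility statement below holds for instances of either one of the following types.

- **Type I.** $f=0$, $H_2=H_1\times\mathbb R$, $Ax=(x,0)$, and $g$ is the indicator of a closed convex set $Q$.
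- **Type II.** $g=0$, $A=I$, and $f$ has a $1$-Lipschitz gradient. Here the answer may also include $\nabla f(x)$.

The next lemma is the source of all our lower bounds. It does not need $H_1$ to be infinite-dimensional.

**Lemma 2.4.** *Let $e_0$ be a unit vector and $\eta>0$. Let $G_1,G_2,\dots,G_\infty$ be nonempty compact convex subsets of one affine hyperplane orthogonal to $e_0$. Assume that $G_\infty\subset G_k$ for all $k$, and that $\sigma_{G_k}(y)\to\sigma_{G_\infty}(y)$ for all $y$ in a dense set $Y$. Fix one of the two types, and call an instance of that type a $k$-instance if $\Gamma=G_k+\tau e_0$ for some $\tau\in[0,\eta]$.*

*Let $W_0,W_1\subset H_1$ be open. Suppose that an algorithm achieves*
$$x_n\in W_{k\bmod2}\quad\text{for all large }n$$
*on the $k$-instances, for every finite $k$. Then on some $\infty$-instance, with probability at least $1/2$, its outputs visit both $W_0$ and $W_1$ infinitely often.*

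*Proof.* **Step 1: a family of solution sets.** Let $\Sigma=\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$, with $\mathbb N=\{1,2,\dots\}$. For $s=(a,b)\in\Sigma$ put
$$\tau(a)=\eta\sum_ia_i3^{-i},\qquad k(b)=\sup\big(\{1\}\cup\{i:b_i=1\}\big),\qquad\Gamma_s=G_{k(b)}+\tau(a)e_0.$$
The map $\tau$ is continuous and injective. In particular, sets $\Gamma_s$ with different first coordinates $a$ are disjoint.

Let $\Sigma_j(s)$ consist of the points agreeing with $s$ in the first $j$ digits of both coordinates. Let $C_j(s)$ be the closed convex hull of $\bigcup_{s'\in\Sigma_j(s)}\Gamma_{s'}$. We claim that
$$\bigcap_jC_j(s)=\Gamma_s.\tag{2.2}$$
For every $i$, all $b'$ close enough to $b$ satisfy $k(b')=k(b)$ or $k(b')\ge i$. The assumptions on the sets $G_k$ therefore give
$$\limsup_{s'\to s}\sigma_{\Gamma_{s'}}(y)\le\sigma_{\Gamma_s}(y)\qquad(y\in Y).$$
If $x\notin\Gamma_s$, the set $\{y:\langle x,y\rangle>\sigma_{\Gamma_s}(y)\}$ is nonempty and open, so it meets $Y$. Hence $x\notin C_j(s)$ for large $j$, which proves (2.2).

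**Step 2: the instances.** Define
$$F_s(x)=\sup_{j\ge1}\ \frac1j\Big(\operatorname{dist}(x,C_j(s))-\frac1j\Big)_+.$$
This function is convex, nonnegative and $1$-Lipschitz. Since the sets $C_j(s)$ decrease, (2.2) shows that its zero set is $\Gamma_s$. Moreover,
$$0\le F_s(x)\le\tfrac14\|x-p\|^2\qquad(p\in\Gamma_s).\tag{2.3}$$
We also have
$$p\notin\Gamma_s\ \Longrightarrow\ F_{s'}=F_s\text{ near }p\text{ for all }s'\text{ near }s.\tag{2.4}$$
Indeed, choose a bounded neighborhood of $p$ on which $F_s>F_s(p)/2$. For every $s'$, the $j$th term of $F_{s'}$ is at most $(\operatorname{dist}(x,G_\infty)+\eta)/j$. On that neighborhood this is at most $F_s(p)/2$ once $j$ exceeds some $J$. The first $J$ terms are the same for all $s'\in\Sigma_J(s)$, and (2.4) follows.

For type I, take $Q=\operatorname{epi}F_s$. Then $\Gamma=\Gamma_s$. The projection of $(\xi,t)$ onto $Q$ is $(p,\max\{t,F_s(p)\})$, where $p$ minimizes the convex function
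$$p\mapsto\|p-\xi\|^2+(F_s(p)-t)_+^2.$$
If the minimizer $p$ lies in $\Gamma_s$, the second term has zero derivative there by (2.3), so $p=\xi$. Thus $\xi\notin\Gamma_s$ implies $p\notin\Gamma_s$. By (2.4), the point $p$ then remains a local, and hence global, minimizer when $s$ is replaced by a nearby $s'$. The values at $p$ and $\xi$ do not change either.

For type II, take $f=(F_s)_1$, so that again $\Gamma=\Gamma_s$. With $p_\gamma=\operatorname{prox}_{\gamma F_s}\xi$, the answers at $\xi$ are
$$f(\xi)=F_s(p_1)+\tfrac12\|\xi-p_1\|^2,\qquad\nabla f(\xi)=\xi-p_1,\qquad\operatorname{prox}_{\lambda f}\xi=\frac{\xi+\lambda p_{1+\lambda}}{1+\lambda}.$$
The preceding argument applies to each $p_\gamma$.

In both cases call $\xi\in H_1$ the *base point* of the query. We have shown that a query with base point outside $\Gamma_s$ has the same answer for all $s'$ near $s$.

**Step 3: queries seldom hit the solution set.** Let $\xi_n(s)$ and $x_n(s)$ be the $n$th base point and output on the instance $s$. Fix a seed. By Step 2 and induction, if $\xi_1(s),\dots,\xi_n(s)\notin\Gamma_s$, then
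$$x_n(s')=x_n(s),\qquad\xi_{n+1}(s')=\xi_{n+1}(s)\qquad\text{for all }s'\text{ near }s.\tag{2.5}$$
Call $s$ *exposed* if, with positive probability, $\xi_n(s)\in\Gamma_s$ for some $n$. Let $Z$ be the set of first coordinates of exposed points. We show that $Z$ is countable.

Fix a countable dense set $\Sigma^0\subset\Sigma$. Applying (2.5) just before the first hit gives
$$\{\xi_n(s)\in\Gamma_s\text{ for some }n\}\subset\bigcup_n\ \bigcup_{s^0\in\Sigma^0}\{\xi_n(s^0)\in\Gamma_s\}.$$
Choose one exposed $s$ for each $a\in Z$. The corresponding sets $\Gamma_s$ are pairwise disjoint. Each has positive probability under the law of one of the countably many variables $\xi_n(s^0)$. Hence $Z$ is countable.

**Step 4: category.** For $i\in\{0,1\}$ and $m\in\mathbb N$, let $O_{i,m}$ be the interior of
$$\Big\{s:\ \mathbb P\big(x_n(s)\in W_i\big)>\tfrac34-\tfrac1m\ \text{ for some }n\ge m\Big\}.$$
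Let $s=(a,b)$ with $a\notin Z$, $k(b)<\infty$ and $k(b)\equiv i\pmod2$. Such points are dense in $\Sigma$. By hypothesis and Fatou's lemma, the displayed inequality holds at $s$ for some $n\ge m$. Since $s$ is not exposed, (2.5) and dominated convergence give $\mathbb P(x_n(s')\ne x_n(s))\to0$ as $s'\to s$. Thus $s\in O_{i,m}$, and $O_{i,m}$ is dense.

The set $\{s:k(b)=\infty\}$ is a dense $G_\delta$. By Baire's theorem, it contains a point of $\bigcap_{i,m}O_{i,m}$. On that instance each $W_i$ is visited infinitely often with probability at least $3/4$. Both are therefore visited infinitely often with probability at least $1/2$. $\square$

## 3 Main results

For given $B$ and $\psi$, let $\mathcal P_R$ be the class of instances for which $\Gamma\subset D_R$ and (1.2) has exactly one solution $z$. Put $\mathcal P=\bigcup_{R>0}\mathcal P_R$.

We begin with an algorithm that attains the optimal error. It serves to show that the lower bounds are exact, and we make no claim about its efficiency.

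**Algorithm 3.1.** If $\kappa>\zeta_e$, output $x_n=0$. Otherwise fix $\lambda>0$ and a dense sequence $\{q_n\}$ in $H_1$, and set $P_0=D_R$. At step $n$, form
$$P_n=\big\{x\in P_{n-1}:\ \langle Uq_n+A^*Vq_n,\,q_n-x\rangle\ge\|Uq_n\|^2+\|Vq_n\|^2\big\},$$
and choose a solution $y_n$ of $\mathrm{VI}(M+\frac1nI,P_n)$. Output $x_n=y_n$ if $\kappa<\zeta_e$, and $x_n=\frac12y_n$ if $\kappa=\zeta_e$.

**Theorem 3.2.** *Let $R>0$ and*
$$E=\begin{cases}0,&\kappa<\zeta_e,\\ R/2,&\kappa=\zeta_e,\\ R,&\kappa>\zeta_e.\end{cases}$$

(i) *For every $\kappa$-Lipschitz $\psi$, Algorithm 3.1 satisfies $\limsup\|x_n-z\|\le E$ on $\mathcal P_R$. If $\kappa\le\zeta_e$, then also $y_n\rightharpoonup z$.*

(ii) *If $\kappa\ge\zeta_e$, there is an affine $\kappa$-Lipschitz $\psi$ such that, for every $r<E$, no algorithm achieves $\limsup\|x_n-z\|\le r$ on $\mathcal P_R$. If $\kappa=\zeta_e$, every mapping $\psi(x)=\kappa x+u$ other than $B$ has this property.*

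*Proof.* (i) The case $\kappa>\zeta_e$ is trivial, so let $\kappa\le\zeta_e$. By Lemma 2.1(a), the operator $M_0=M+K$ satisfies
$$\langle M_0x-M_0y,x-y\rangle\ge(\zeta_e-\kappa)\|x-y\|^2.\tag{3.1}$$
By (2.1), $\Gamma\cap D_R\subset P_n$. Conversely, if $x\in\bigcap_nP_n$, a subsequence of $\{q_n\}$ tending to $x$ shows that $Ux=0$ and $Vx=0$. Hence $\bigcap_nP_n=\Gamma\cap D_R$.

The point $y_n$ exists whenever $P_n\ne\emptyset$. Indeed, for $x\in P_n$, let $Tx$ solve the variational inequality on $P_n$ for the strongly monotone operator $y\mapsto M_0y+y/n-Kx$. Then $\|Tx-Tx'\|\le n\|Kx-Kx'\|$. So $T$ is continuous with relatively compact range, and Schauder's theorem gives a fixed point. This point solves $\mathrm{VI}(M+\frac1nI,P_n)$.

Let $y_n\rightharpoonup y$ along a subsequence. Then $y\in\Gamma\cap D_R$ and $Ky_n\to Ky$. For $x\in\Gamma\cap D_R$, the definition of $y_n$ and (3.1) give
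$$(\zeta_e-\kappa)\|x-y_n\|^2\le\big\langle M_0x-Ky_n+\tfrac1ny_n,\,x-y_n\big\rangle\longrightarrow\langle M_0x-Ky,x-y\rangle.\tag{3.2}$$
The limit is therefore nonnegative. Replace $x$ by $y+t(x-y)$, divide by $t$ and let $t\downarrow0$. This shows that $y$ solves $\mathrm{VI}(M,\Gamma\cap D_R)$. If $\kappa<\zeta_e$, taking $x=y$ in (3.2) shows that the subsequence converges strongly.

On $\mathcal P_R$ it follows that $y_n\rightharpoonup z$, and that $y_n\to z$ if $\kappa<\zeta_e$. For $\kappa=\zeta_e$, the bound follows from
$$\|\tfrac12y_n-z\|^2=\tfrac14\|y_n\|^2+\langle z-y_n,z\rangle\le\tfrac14R^2+o(1).$$

(ii) In each case $M$ will be affine, with linear part $N$. Call an orthonormal sequence *adapted* if $\langle Ny,y'\rangle=0$ for any two different members $y,y'$. A finite adapted sequence can be extended by any unit vector $e$ orthogonal to $y,Ny,N^*y$ for all its members $y$. By Lemma 2.1(b), we may also require $\langle Be,e\rangle$ to be as close to $\zeta_e$ as we wish.

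**Case 1: $\kappa=\zeta_e$.** Let $\psi(x)=\kappa x+u$ with $M\not\equiv0$, so that $N=B-\zeta_eI$. Let $\eta>0$ and lengths $L_k>0$ be given.

The zero set of $M$ has empty interior, so we can choose $p\in D_\eta$ with $Mp\ne0$. Put $w=-Mp/\|Mp\|$, and choose $\delta\in(0,\eta]$ with $\delta\|N\|\le\frac12\|Mp\|$. Extend $w$ to an adapted sequence $w,e_0,e_1,\dots$ such that
$$L_k^2\,|\langle Ne_k,e_k\rangle|<\frac{\delta\|Mp\|}{2k}\qquad(k\ge1).$$
Define
$$d_k=L_ke_k+\frac\delta kw,\qquad G_k=[p,\,p+d_k],\qquad G_\infty=\{p\}.\tag{3.3}$$
These sets satisfy the assumptions of Lemma 2.4, with $Y$ the set of vectors orthogonal to all but finitely many $e_k$.

For $x=p+\tau e_0+td_k$ with $0\le t\le1$, we have
$$\langle Mx,d_k\rangle=-\frac\delta k\|Mp\|+t\frac{\delta^2}{k^2}\langle Nw,w\rangle+tL_k^2\langle Ne_k,e_k\rangle<0.$$
Hence a $k$-instance has the unique solution $z=p+\tau e_0+d_k$. An $\infty$-instance has the unique solution $z=p+\tau e_0$.

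Given $r<R/2$, take $L_k=L=R-3\eta$, with $\eta$ so small that $r+\eta<L/2$. All these instances then belong to $\mathcal P_R$. Suppose that an algorithm achieves $\limsup\|x_n-z\|\le r$ on $\mathcal P_R$, and put
$$W_0=W_1=\{x:\|x-p\|>L/2\}.$$
For finite $k$ we have $\|z-p\|\ge L$, so a successful run eventually stays in $W_0$. For $k=\infty$ we have $\|z-p\|\le\eta$, so a successful run eventually stays outside $W_0$. This contradicts Lemma 2.4, because $\frac34+\frac12>1$.

**Case 2: $\kappa>\zeta_e$.** Choose a unit vector $v$ with $\nu:=\langle Bv,v\rangle\le\kappa$, and put
$$\Psi x=\kappa x-(\kappa-\nu)\langle x,v\rangle v,\qquad N=B-\Psi.$$
Since $0\le\nu\le\kappa$, we have $\|\Psi\|\le\kappa$. Also $\langle Nv,v\rangle=0$. Extend $v$ to an adapted triple $v,w,e_0$, and set $\psi(x)=\Psi x+w$. Thus $Mx=Nx-w$.

Let $\eta>0$ satisfy $8\eta\|N\|\le1$ and $L:=R-8\eta>0$. If $x$ lies in the span of an adapted sequence extending $v,w,e_0$, and $|\langle x,w\rangle|\le4\eta$, then
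$$\langle Mx,v\rangle=0,\qquad-2\le\langle Mx,w\rangle\le-\tfrac12.\tag{3.4}$$

Put $c=(\kappa-\zeta_e)/2$, and extend the triple by vectors $e_1,e_2,\dots$ with $\langle Ne_k,e_k\rangle=\langle Be_k,e_k\rangle-\kappa\le-c$. Let
$$\delta=\min\{\eta,c\eta^2/2\},\qquad d=Lv+\delta w,\qquad d_k=\eta\big(e_k+\tfrac1kw\big),$$
$$G_k=\{\beta d+\gamma d_k:\ |\beta|\le1,\ 0\le\gamma\le2-\beta\},\qquad G_\infty=[-d,d].$$
These sets satisfy the assumptions of Lemma 2.4, because $d_k\rightharpoonup0$.

A point $x=\beta d+\gamma d_k+\tau e_0$ of $G_k+\tau e_0$ has $\|x\|\le R$ and $|\langle x,w\rangle|\le4\eta$. By (3.4),
$$-2\delta\le\langle Mx,d\rangle<0,\qquad\langle Mx,d_k\rangle<-c\eta^2\gamma.$$
If $\gamma<2-\beta$, then $d_k$ is a feasible direction at $x$, so $x$ does not solve (1.2). If $\gamma=2-\beta$ and $\beta>-1$, then $d_k-d$ is feasible and $\gamma\ge1$, so
$$\langle Mx,d_k-d\rangle<-c\eta^2+2\delta\le0.$$
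Again $x$ is not a solution. By Lemma 2.2, the vertex $(\beta,\gamma)=(-1,3)$ is the unique solution, and it satisfies $\langle z,v\rangle=-L$.

On an $\infty$-instance we have $\langle Mx,d\rangle<0$ along the whole segment. The unique solution is then $d+\tau e_0$, and $\langle z,v\rangle=L$.

Given $r<R$, choose $\eta$ so that $r<L$, and put $W_0=W_1=\{x:\langle x,v\rangle<0\}$. Successful runs eventually stay inside $W_0$ for finite $k$ and outside it for $k=\infty$. This again contradicts Lemma 2.4. $\square$

For $\kappa=\zeta_e$, Theorem 3.2 still provides a weakly convergent sequence. The next result shows that this depends on knowing $R$.

**Theorem 3.3.**

(i) *If $\kappa<\zeta_e$, then for every $\kappa$-Lipschitz $\psi$ some deterministic algorithm satisfies $x_n\to z$ on all of $\mathcal P$.*

(ii) *If $\kappa\ge\zeta_e$, let $\psi(x)=\zeta_ex+u$ be different from $B$. Then $\psi$ is $\kappa$-Lipschitz, and no algorithm achieves $x_n\rightharpoonup z$ on $\mathcal P$.*

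*Proof.* (i) The queries of Algorithm 3.1 do not depend on $R$. Write $P_n^R$ and $y_n^R$ for its sets and points. Call $R$ *acceptable* at time $n$ if $P_n^R\ne\emptyset$ and $\|y_n^R\|\le R-1$.

Keep a pointer in the list $1,1,2,1,2,3,\dots$. At time $n$, output $y_n^R$ if the current entry $R$ is acceptable. Otherwise output $0$ and advance the pointer.

Choose an integer $R_0$ with $\Gamma\subset D_{R_0-2}$. By Theorem 3.2(i), it is acceptable at all large times. Since it occurs infinitely often in the list, the pointer eventually stops at some $R$. By the argument following (3.2), every subsequence of $\{y_n^R\}$ has a further subsequence converging strongly to a solution of $\mathrm{VI}(M,\Gamma\cap D_R)$. This solution lies in the interior of $D_R$. By convexity of $\Gamma$ it solves (1.2), so it equals $z$.

(ii) Use (3.3) with $\eta=1$ and $L_k=k$, and put
$$W_0=W_1=\{x:\ \langle x-p,e_k\rangle>k/2\text{ for some }k\ge1\}.$$
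On a $k$-instance, $x_n\rightharpoonup z$ gives $\langle x_n-p,e_k\rangle\to k$, so $x_n\in W_0$ for large $n$.

On an $\infty$-instance, $x_n\rightharpoonup z$ implies that $\{x_n\}$ is bounded and that $\langle x_n-p,e_k\rangle\to0$ for every $k\ge1$. By boundedness, only finitely many $k$ can place an iterate in $W_0$. Hence $x_n\notin W_0$ for large $n$. Lemma 2.4 now gives the claim. $\square$

When uniqueness is not promised, the hypothesis $\kappa<\zeta$ cannot be relaxed at all.

**Theorem 3.4.** *Let $\kappa\ge\zeta$ and $R>0$. There is an affine $\kappa$-Lipschitz $\psi$ for which no algorithm achieves strong convergence to some solution of (1.2) on the instances with $\Gamma\subset D_R$ a polytope of dimension at most two.*

*Proof.* If $\kappa\ge\zeta_e$, use the instances from the proof of Theorem 3.2(ii). Otherwise $\zeta\le\kappa<\zeta_e$, and Lemma 2.1(c) gives a unit vector $v$ with $\langle Bv,v\rangle\le\kappa$. Define $\psi,w,e_0,\eta,L$ as at the start of Case 2, so that (3.4) holds. Let
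$$G_\infty=[-Lv,Lv],\qquad z_k=(-1)^kLv+\frac\eta kw,\qquad G_k=\operatorname{conv}(G_\infty\cup\{z_k\}).$$
These sets satisfy the assumptions of Lemma 2.4. For $x\in G_k\setminus\{z_k\}$, (3.4) gives
$$\langle M(x+\tau e_0),z_k-x\rangle=\langle M(x+\tau e_0),w\rangle\,\langle z_k-x,w\rangle<0.$$
So $z_k+\tau e_0$ is the only solution on a $k$-instance.

Suppose that an algorithm achieves convergence to a solution, and take
$$W_0=\{x:\langle x,v\rangle>L/2\},\qquad W_1=\{x:\langle x,v\rangle<-L/2\}.$$
Lemma 2.4 gives an $\infty$-instance on which $\langle x_n,v\rangle$ diverges with probability at least $1/2$. This is a contradiction. $\square$

We now return to the original method. No bound on $\Gamma$ is needed here.

**Theorem 3.5.** *Let $B$ be self-adjoint, let $\kappa\le\zeta$ and $\kappa<\zeta_e$, and suppose that (1.2) has exactly one solution $z$. Under (C1)–(C3), the sequence (1.3) converges strongly to $z$.*

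*Proof.* Put
$$u_n=x_n-\mu_nA^*Vx_n,\qquad y_n=\operatorname{prox}_{\lambda f}u_n,\qquad\Delta_n=\|x_n-z\|^2-\|y_n-z\|^2,$$
and let $\Phi=f_\lambda+g_\lambda\circ A-\min f-\min g$. The function $\Phi$ is convex, continuous and nonnegative, with zero set $\Gamma$.

**Step 1: the split proximal step.** Let $t_n=\langle A^*Vx_n,x_n-z\rangle$. By (2.1), $t_n\ge2h(x_n)$. By convexity, $t_n\ge\lambda(g_\lambda(Ax_n)-\min g)$. Condition (C3) gives $\mu_n\|A^*Vx_n\|^2\le(4-\epsilon)h(x_n)$, and therefore
$$\|x_n-u_n\|^2\le\big(2-\tfrac\epsilon2\big)\mu_nt_n,\qquad\|x_n-z\|^2-\|u_n-z\|^2\ge\tfrac\epsilon2\mu_nt_n.$$
Also $\inf\mu_n>0$, since $\theta^2\le2\max\{1,\|A\|^2\}(h+l)$. For the proximal step,
$$\|u_n-z\|^2-\|y_n-z\|^2\ge\|u_n-y_n\|^2+2\lambda(f(y_n)-\min f),$$
while $f_\lambda(x_n)\le f(y_n)+\|x_n-y_n\|^2/(2\lambda)$. Together these estimates give a constant $c>0$ with
$$\Delta_n\ge c\big(\Phi(x_n)+\|x_n-y_n\|^2\big).\tag{3.5}$$

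**Step 2: the viscosity step.** Let $N=B-\kappa I\ge0$ and $m(x)=\langle Mx-Mz,x-z\rangle$. Write $Mx-Mz=N(x-z)+q$, where $q=\kappa(x-z)-(\psi(x)-\psi(z))$. The Lipschitz condition gives $\langle q,x-z\rangle\ge0$ and $\|q\|^2\le2\kappa\langle q,x-z\rangle$. Since $N$ is positive and self-adjoint, it follows that
$$m(x)\ge\langle N(x-z),x-z\rangle,\qquad\|Mx-Mz\|^2\le c_1m(x)\tag{3.6}$$
for some constant $c_1$.

Put $X=x_n-z$ and $D=x_n-y_n$. Then $x_{n+1}-z=X-D+\alpha_n(BD-Mx_n)$, so
$$\begin{aligned}\|x_{n+1}-z\|^2={}&\|X\|^2-\Delta_n+2\alpha_n\langle BD,X-D\rangle-2\alpha_n\big(m(x_n)+\langle Mz,X\rangle\big)\\&+2\alpha_n\langle Mx_n,D\rangle+\alpha_n^2\|BD-Mx_n\|^2.\end{aligned}$$
Here
$$2\langle BD,X-D\rangle=\kappa(\Delta_n-\|D\|^2)+2\langle ND,X\rangle-2\langle ND,D\rangle\le\kappa\Delta_n+\tfrac12m(x_n).$$
By Young's inequality, (3.5) and (3.6), the last two terms of the expansion total at most
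$$\big(\tfrac14+O(\alpha_n^2)\big)\Delta_n+O(\alpha_n^2)\big(1+m(x_n)\big).$$
By (C1), there is thus a constant $c_2$ such that, for all large $n$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\tfrac c2\Phi(x_n)-\alpha_n\big(m(x_n)+2\langle Mz,x_n-z\rangle\big)+c_2\alpha_n^2.\tag{3.7}$$

**Step 3: a uniform gap.** Fix $r>0$. We claim that, for some $j\in\mathbb N$,
$$J_j(x):=j\Phi(x)+m(x)+2\langle Mz,x-z\rangle\ge1/j\qquad\text{whenever }\|x-z\|\ge r.\tag{3.8}$$
Convexity of $\Phi$ and monotonicity of $M$ give $J_j(z+ty)\ge tJ_j(z+y)$ for $t\ge1$. So if the claim fails, there are points $p_j$ with $\|p_j-z\|=r$ and $J_j(p_j)<1/j$.

Then $\Phi(p_j)\to0$, so along a subsequence $p_j\rightharpoonup p\in\Gamma$. Since $m\ge0$ and $\langle Mz,p-z\rangle\ge0$, we obtain $m(p_j)\to0$ and $\langle Mz,p-z\rangle=0$. By (3.6), $N^{1/2}(p_j-z)\to0$, and hence $N^{1/2}(p_j-p)\to0$. Lemma 2.1(a) now yields
$$(\zeta_e-\kappa)\|p_j-p\|^2\le\langle(N+K)(p_j-p),p_j-p\rangle\to0.$$
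Thus $\|p-z\|=r$ and $m(p)=0$. By (3.6), $Mp=Mz$. For every $x\in\Gamma$, we then have $\langle Mp,x-p\rangle=\langle Mz,x-z\rangle\ge0$. So $p$ is a second solution of (1.2), which proves the claim.

**Step 4: convergence.** By (3.7), (3.8) and (C1), the following hold for all large $n$:

- if $\|x_n-z\|\ge r$, then $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha_n/(2j)$;
- if $\|x_n-z\|<r$, then $\|x_{n+1}-z\|\le2r$.

By (C2), the second case occurs infinitely often. Hence $\limsup\|x_n-z\|\le2r$. Since $r$ was arbitrary, $x_n\to z$. $\square$

In this monotone, self-adjoint range, no algorithm covers more pairs $(B,\kappa)$ than (1.3) does.

**Corollary 3.6.** *Let $B$ be self-adjoint and $\kappa\le\zeta$. The following are equivalent.*

(a) $\kappa<\zeta_e$.

(b) *For every $\kappa$-Lipschitz $\psi$, the iteration (1.3) converges strongly to $z$ whenever (C1)–(C3) hold and $z$ is the unique solution of (1.2).*

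(c) *For every $\kappa$-Lipschitz $\psi$, some algorithm achieves $x_n\rightharpoonup z$ on $\mathcal P$.*

*Proof.* Theorem 3.3 gives (a)$\Leftrightarrow$(c), and Theorem 3.5 gives (a)$\Rightarrow$(b). On instances of type I we have $l=0$, so $\rho_n=2$ and $\alpha_n=1/(n+1)$ satisfy (C1)–(C3). Hence (b) implies (a) by Theorem 3.3(ii) for that type. $\square$

The minimum-norm point of $\Gamma$ can always be approximated strongly [6, Corollary 3.6]. This fails for every strictly weaker Hilbertian norm.

**Corollary 3.7.** *Let $B\ge0$ be self-adjoint and injective, but not strongly positive. For bounded $\Gamma$, let $z$ be the minimizer of $\langle Bx,x\rangle$ over $\Gamma$. On instances with $\Gamma\subset D_R$, the least achievable bound on $\limsup\|x_n-z\|$ is exactly $R/2$. No algorithm achieves $x_n\rightharpoonup z$ on all instances with bounded $\Gamma$.*

*Proof.* The minimizer exists by weak compactness and is unique by strict convexity. It is characterized by (1.2) with $\psi=0$. Since $\zeta=0$ is not attained, Lemma 2.1(c) gives $\zeta_e=0$. Apply Theorems 3.2 and 3.3 with $\kappa=0$. $\square$

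The construction in Theorem 3.4 also shows that, in finite-dimensional results such as [8, 9], convergence of the distance to the solution set cannot in general be upgraded to convergence of the iterates.

**Corollary 3.8.** *Let $w\in\mathbb R^3$ be a unit vector. Consider the convex functions $f$ on $\mathbb R^3$ with $1$-Lipschitz gradient and $\emptyset\ne\operatorname{argmin}f\subset D_1$. No algorithm using values, gradients and proximal mappings of $f$ achieves, on this class, convergence to a maximizer of $\langle w,\cdot\rangle$ over $\operatorname{argmin}f$.*

*Proof.* Take $B=0$ and $\psi\equiv w$, and complete $w$ to an orthonormal basis $v,w,e_0$. Then (3.4) holds. The triangle construction in the proof of Theorem 3.4 uses only these three vectors. Apply it with instances of type II. $\square$

**Remark 3.9.** (1) The obstruction comes from the implicit description of $\Gamma$. If $\operatorname{proj}_\Gamma$ is available and $\kappa\le\zeta$, the solutions of $\mathrm{VI}(M+\frac1nI,\Gamma)$ can be computed to any accuracy. They converge strongly to a solution of (1.2) whenever one exists [21].

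(2) In Case 1 of Theorem 3.2, the $\infty$-instances have a one-point set $\Gamma$. An algorithm that selects correctly on all the segments must therefore fail on an instance where there is nothing to select.

(3) The lower bounds are worst-case statements over general convex data. We make no claim for narrower classes, such as polyhedral constraints or problems with a known error bound.
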